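# Determining the number of components at an exact significance level when there are many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kritchman and Nadler estimate the number $K$ of components in a noisy linear mixture by a sequence of Tracy–Widom tests. For $K=1$ they proved that the probability of overestimation tends to the nominal level. We present a corrected threshold, computed from the sample eigenvalues with no tuning parameter, that has this property for $K$ up to a constant fraction of the sample size $n$. The noise variance is unknown. The components may have any distribution and unbounded strengths, and may approach the limit of detection. We also determine when the original threshold keeps its level. For components separated from the limit of detection, it does so exactly when $K=o(n^{1/3})$.

*Keywords:* Pseudorank estimation; Principal component analysis; Tracy–Widom distribution; Growing number of components; Loop equations

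## 1. Introduction

Spectra of chemical mixtures and recordings from sensor arrays are commonly described as sums of components observed in noise. Their analysis usually starts by estimating how many components are present. In complex mixtures this number need not be small compared with the number of samples.

Kritchman and Nadler [13] proposed an estimator, the KN algorithm, that compares successive sample eigenvalues with a Tracy–Widom threshold scaled by an estimated noise variance. For a fixed number $K$ of detectable components, they showed that the probability of underestimation vanishes. For $K=1$ they showed that the probability of overestimation tends to the chosen level $\alpha$, and they conjectured the same for several components.

For fixed $K$, the Tracy–Widom limit behind this conjecture is now available from eigenvalue sticking [1]. Cai, Han and Pan [4] obtained it for $K=o(n^{1/6})$ divergent spikes. Hu, Zhang, Guo and Zhu [9] gave consistent information criteria for $K=o(n^{1/3})$. Other procedures for bounded $K$ use ratios of eigenvalue gaps [16] or a fit to the bulk of the spectrum [11]. The closest results for larger $K$ are the Tracy–Widom laws at regular inner edges [7,8,12]. They cover proportionally many Gaussian components of bounded strength when the spectral gap is of order one, with a centering that depends on the unknown population spectrum.

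In this paper we prove both conclusions of [13] for a corrected algorithm, with $K$ as large as a constant times $n$. More generally, if the weakest component exceeds the limit of detection by a relative margin $\delta\gg n^{-1/3}$, we allow $K$ up to a constant times $n\delta^3$, with no logarithmic loss. This requires a Tracy–Widom law at an inner edge whose gap may shrink, and an estimate of that edge with error $o(n^{-2/3})$. We know of no earlier data-driven Tracy–Widom threshold shown to have exact level in this range.

We identify the limit law through the recent theorem of Bourgade and Huang [3] that loop equations characterize the Airy process. The edge estimator builds on the contour integral method of Mestre [15]. The stepwise approach to the edge adapts the continuity method for local laws [6].

Section 2 contains the algorithm and the main results. Section 3 compares it with the KN algorithm, and Section 4 is a short discussion. The proofs are in the appendices.

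## 2. Problem formulation and main results

**Notation.** For a matrix, $M'$ is the transpose, $\|M\|$ the operator norm and $\|M\|_F$ the Frobenius norm. We write $F_1$ for the real Tracy–Widom distribution function, fix $\alpha\in(0,1)$, and define $s(\alpha)$ by $F_1(s(\alpha))=1-\alpha$.

**Problem formulation.** We observe

$$\mathbf x_\nu=\sum_{j=1}^K u_{j\nu}\mathbf v_j+\sigma\boldsymbol\xi_\nu,\qquad \nu=1,\dots,n. \tag{1}$$

The $\mathbf v_j\in\mathbb R^p$ are linearly independent. The $\boldsymbol\xi_\nu$ are independent $\mathcal N(0,I_p)$ vectors, independent of the $u_{j\nu}$, whose law is arbitrary. Throughout, $p/n\to c\in(0,\infty)$, and $K$ may depend on $n$.

Let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $\mathbf S_n=n^{-1}\sum_\nu\mathbf x_\nu\mathbf x_\nu'$, with zeros added or removed to give $n$ values. The algorithms below do not use $\sigma$ and are scale equivariant, so we state the results for $\sigma=1$.

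### 2.1. The noise edge in the presence of many components

As in [13], let $\rho_1\ge\dots\ge\rho_K$ be the eigenvalues of the compression of $\mathbf S_n$ to the span of the $\mathbf v_j$. Put $q=p-K$, $y=q/n$, $\omega_c=1+\sqrt y$ and $b=\omega_c^2$. Define the margins

$$\delta_j=1-\frac{\omega_c}{\rho_j},\qquad \delta=\delta_K,\qquad \tau=\frac1n\sum_{j=1}^K\frac1{\delta_j}, \tag{2}$$

with $\delta=1$ if $K=0$. Our only assumption on the signal is

$$n\delta^3\to+\infty,\qquad \tau\le\varepsilon\delta^2, \tag{3}$$

where $\varepsilon=\varepsilon(c)>0$ is a sufficiently small constant. The second condition holds whenever $K\le\varepsilon n\delta^3$.

We condition on the projections of the data onto the signal space, so that the $\rho_j$ are deterministic. Theorems 1 and 2 then also hold unconditionally whenever (3) holds in probability.

In the setting of [13], $K$ and the signal eigenvalues $\lambda_j>\sqrt c$ are fixed, and (3) follows from the law of large numbers. For i.i.d. Gaussian samples, $\rho_j/(\lambda_j+1)=1+O(\sqrt{K/n}+n^{-1/3})$ uniformly in $j$, with probability tending to one [17]. It then suffices to assume (3), with a smaller $\varepsilon$, for $\lambda_j+1$ in place of $\rho_j$.

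The components push the noise eigenvalues down. To quantify this, we use the functions from the Marchenko–Pastur equation [14],

$$g(\omega)=\frac1n\sum_{j=1}^K\frac{\rho_j}{\rho_j-\omega},\qquad m_A(\omega)=\frac{g(\omega)-1}{\omega},\qquad \Phi(\omega)=\omega+\frac{y}{1+m_A(\omega)}. \tag{4}$$

Let $\omega_*$ be the critical point of $\Phi$ nearest to $\omega_c$. The noise edge and its scale are

$$E_*=\Phi(\omega_*),\qquad \gamma=\left(\frac{\Phi''(\omega_*)}{2m_A'(\omega_*)^2}\right)^{1/3}. \tag{5}$$

We show in Appendix A that under (3),

$$\omega_*=\omega_c+O(\tau/\delta),\qquad E_*=b-\omega_c\tau(1+O(\varepsilon)),\qquad \gamma=\omega_c^{4/3}y^{-1/6}+O(\tau/\delta^2). \tag{6}$$

The shift from $b$ therefore matters once $\tau$ is of order $n^{-2/3}$.

### 2.2. Estimation of the noise variance and of the edge

For a candidate rank $k$, put $y_k=(p-k)/n$ and $r_k=(p-k)^{-1}\sum_{j>k}\ell_j$. The noise estimate $x=\sigma^2_{\rm KN}(k)$ of [13] solves

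$$x=r_k+\frac xn\sum_{j\le k}\frac{\hat\rho_j}{\hat\rho_j-x},\qquad \ell_j=\hat\rho_j+\frac{y_kx\hat\rho_j}{\hat\rho_j-x}. \tag{7}$$

Here $\hat\rho_j$ is the root with $\hat\rho_j\ge x(1+\sqrt{y_k})$. When there is no such root we use $\hat\rho_j=x(1+\sqrt{y_k})$. Each summand lies in $[1,1+y_k^{-1/2}]$. Hence for $k\le K+1$ a solution exists by continuity, and every solution satisfies

$$r_k(1+k/n)\le\sigma^2_{\rm KN}(k)\le r_k(1+Ck/n). \tag{8}$$

Eq. (7) corrects for each component separately. To correct for all of them jointly, we add an artificial component of strength $w>0$ and measure how much of it the lower eigenvalues absorb. Let $\ell_1(w)\ge\dots\ge\ell_n(w)$ be the eigenvalues of $\operatorname{diag}(\ell_1,\dots,\ell_n)+(w/n)\mathbf 1\mathbf 1'$, where $\mathbf 1$ is the vector of ones. Set

$$\Omega_k(w)=\sum_{j>k}\big(\ell_j(w)-\ell_j\big). \tag{9}$$

Our noise estimate $\hat\sigma_k^2$ is the smallest solution of $\Omega_k(w)=r_k$. Next define

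$$\Psi_k(w)=\Omega_k(w)+\frac{y_k\hat\sigma_k^2w}{w-\hat\sigma_k^2},\qquad \hat E_k=\Psi_k(\hat w),\qquad \hat\gamma_k=\left(\tfrac12\hat w^4\Psi_k''(\hat w)\right)^{1/3}, \tag{10}$$

where $\hat w$ is the smallest critical point of $\Psi_k$ in $(\hat\sigma_k^2,\infty)$.

### 2.3. Corrected pseudorank estimation algorithm

Let $\mu_{n,p}$ and $\sigma_{n,p}$ be the Tracy–Widom centering and scaling of [13, Eq. (4)]. We need only

$$\mu_{n,p-k}=(1+\sqrt{y_k})^2+O(1/n),\qquad \sigma_{n,p-k}\sim n^{-2/3}(1+\sqrt{y_k})^{4/3}y_k^{-1/6}.$$

The original and corrected thresholds for $\ell_k$ are

$$\begin{aligned}T_k^{\rm KN}&=\sigma^2_{\rm KN}(k)\big(\mu_{n,p-k}+s(\alpha)\sigma_{n,p-k}\big),\\ T_k&=\min\big\{T_k^{\rm KN},\ \hat E_{k-1}+s(\alpha)\hat\gamma_{k-1}n^{-2/3}\big\}.\end{aligned} \tag{11}$$

An undefined expression is read as $+\infty$. The corrected estimator is

$$\hat K=\min\{k:\ell_k\le T_k\}-1.$$

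The estimator $\hat K_{\rm KN}$ is defined in the same way from $T_k^{\rm KN}$.

### 2.4. Consistency of the corrected algorithm

#### 2.4.1. Consistency of noise and edge estimation

Since $1/(n\delta)=o(n^{-2/3})$, the first lemma makes the estimation errors negligible on the Tracy–Widom scale.

**Lemma 1.** *Under (3),*

$$\hat\sigma_K^2-1=O_P\Big(\frac1{n\delta}\Big),\qquad \hat E_K-E_*=O_P\Big(\frac1{n\delta}\Big),\qquad \hat\gamma_K-\gamma=o_P(1).$$

#### 2.4.2. Consistency of rank estimation

The next two theorems are the main result. Together they give $\Pr\{\hat K=K\}\to1-\alpha$.

**Theorem 1.** *Under (3), $\Pr\{\hat K\ge\hat K_{\rm KN}\ge K\}\to1$.*

**Theorem 2.** *Under (3), $\Pr\{\hat K>K\}\to\alpha$.*

Theorem 2 rests on the following limit law for the largest noise eigenvalue.

**Lemma 2.** *Under (3), $n^{2/3}(\ell_{K+1}-E_*)/\gamma$ converges in distribution to $F_1$.*

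## 3. Comparison with the KN algorithm

### 3.1. Significance level

**Theorem 3.** *Under (3) there are constants $c_1,c_2>0$ such that*

$$1-F_1\big(s(\alpha)+c_2n^{2/3}\tau\big)-o(1)\le\Pr\{\hat K_{\rm KN}>K\}\le1-F_1\big(s(\alpha)+c_1n^{2/3}\tau\big)+o(1).$$

*In particular, this probability tends to $\alpha$ if and only if $\sum_j\delta_j^{-1}=o(n^{1/3})$. It tends to zero if $\sum_j\delta_j^{-1}\gg n^{1/3}$.*

For positive margins, $\sum_j\delta_j^{-1}=o(n^{1/3})$ itself implies (3). Thus the conjecture of [13] holds under this single condition.

### 3.2. Limit of detection

Outside that range, the KN algorithm misses components that the corrected algorithm finds.

**Theorem 4.** *Let the model have $K+1$ components. Define the quantities of Section 2.1 from $\rho_1,\dots,\rho_K$ and $q=p-K-1$, and assume (3). If $\rho_{K+1}=\omega_*+d$ with $n^{1/3}d\to\infty$, then $\Pr\{\hat K\ge K+1\}\to1$. If also $d^2=o(\tau)$, then $\Pr\{\hat K_{\rm KN}=K\}\to1$.*

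For example, in the presence of $K\asymp n$ strong components, the KN algorithm needs an excess $d$ of order one. For the corrected algorithm, $d\gg n^{-1/3}$ suffices.

## 4. Summary and discussion

Many components lower the noise edge by an amount of order $\tau$. The KN threshold does not follow this shift, and it becomes conservative when $\tau$ reaches $n^{-2/3}$. The function $\Omega_k$ recovers the shift from the sample eigenvalues and restores the nominal level.

The condition $n\delta^3\to\infty$ excludes the critical window, where even one component changes the limit law [2]. We have not optimized $\varepsilon$. The results are asymptotic and concern real Gaussian white noise. Other noise models and finite-sample performance remain to be studied.

## Appendix A. Consistency of the corrected algorithm

### A.1. Preliminaries

Split the data between the signal space and its orthogonal complement. After a rotation of $\mathbb R^n$, the $\ell_j$ are the eigenvalues of

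$$H=A+W,\qquad A=\operatorname{diag}(\rho_1,\dots,\rho_K,0,\dots,0),\qquad W=ZZ'/n, \tag{12}$$

where $Z$ is an $n\times q$ standard Gaussian matrix. Write $\langle M\rangle=n^{-1}\operatorname{Tr}M$ and

$$G=(H-z)^{-1},\qquad m=\langle G\rangle,\qquad R(\omega)=(A-\omega)^{-1},$$

$$\omega(z)=z-\frac y{1+m},\qquad P(z)=m-m_A(\omega(z)).$$

Note that $m_A(\omega)=\langle R(\omega)\rangle$ and $K/n\le\tau\le\varepsilon\delta^2$.

We fix a small $\eta=\eta(c)$ and then a much smaller $\varepsilon$. Implicit constants may depend on $c$ and $\eta$ but not on $\varepsilon$. Those in $O(\eta)$ depend only on $c$. The symbol $c'$ denotes small positive constants.

*The function $\Phi$.* For $|\omega-\omega_c|\le\delta/2$ we have $|\rho_j-\omega|\ge\rho_j\delta_j/2$, so $|g|\le2\tau$. Hence on a disc about $\omega_c$ of radius comparable to $\delta$,

$$\Phi=\Phi_0+O(\tau),\qquad \Phi_0(\omega)=b+\frac{(\omega-\omega_c)^2}{\omega-1}.$$

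Let $D=\{|\omega-\omega_c|\le\eta\delta\}$, and let $2D$ be the concentric disc of twice the radius. Cauchy's estimates give $\Phi^{(k)}-\Phi_0^{(k)}=O(\tau/\delta^k)$ on $2D$. In particular $\Phi''=2y^{-1/2}(1+O(\eta))$ there. So $\Phi$ has exactly one critical point in $D$, and it is real. Since $g(\omega_c)=\tau$, we have $\Phi(\omega_c)=b-\omega_c\tau/(1+\tau/\sqrt y)$, and (6) follows.

Taylor's formula gives $\Phi-E_*=\psi^2$ on $D$, where $\psi$ is analytic, real on the real axis, and $\psi'=y^{-1/4}(1+O(\eta))$. Thus $\psi$ is bi-Lipschitz. If $\omega=\omega(z)\in D$ and $z$ is near $b$, then

$$\psi(\omega)^2-(z-E_*)=\frac{yP}{(1+m)(1+m_A(\omega))}, \tag{13}$$

and both factors in the denominator have modulus of order one.

*The contour.* Put $x_0=\Phi_0(\omega_c+\eta\delta/4)$, so that $x_0-b\asymp\delta^2$. Let $\Gamma$ be the positively oriented boundary of $[-1,x_0]+i[-1,1]$, and let $\kappa=|z-b|$. The inverse of $\Phi_0$ is

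$$\omega_0(z)=\tfrac12\Big(z+1-y+\sqrt{(z-b)(z-(1-\sqrt y)^2)}\Big),$$

and $m_0=-1/\omega_0$ is the Stieltjes transform of the Marchenko–Pastur law of $W$. On $\Gamma$ we have $|\omega_0-\omega_c|\lesssim\sqrt\kappa$, $|\omega_0-1|\ge\sqrt y$, and

$$|\omega_0(z)-x|\gtrsim\sqrt\kappa+|x-\omega_c|,\qquad x\in[0,\omega_c+\eta\delta/8]\cup[\omega_c+\delta,\infty). \tag{14}$$

Indeed, for $z=x_0+it$ with $|t|\le c'\delta^2$, $\omega_0$ is within $\eta\delta/16$ of $\omega_c+\eta\delta/4$. For larger $|t|$ we have $|\operatorname{Im}\omega_0|\gtrsim\sqrt\kappa$. On the other three sides, $\omega_0$ stays away from $[0,\infty)$.

*Weights.* For $z\in\Gamma$ let $\Lambda$ be diagonal, with entries $1+(\delta_j+\sqrt\kappa)^{-1}$ for $j\le K$ and $1$ for $j>K$. For $z\notin\Gamma$ we use the matrix $\Lambda$ belonging to $x_0$. Then $\Lambda\ge I$ and $\operatorname{Tr}\Lambda\le2n$, and $\|\Lambda\|\lesssim\kappa^{-1/2}$ on $\Gamma$. By (14), for $z\in\Gamma$ and $|\omega-\omega_0(z)|\le c'\sqrt\kappa$,

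$$(I+A)|R(\omega)|\lesssim\Lambda \tag{15}$$

entrywise. For the weights belonging to $x_0$, (15) holds for all $\omega\in2D$. Finally, put $N(z)=\|\Lambda^{1/2}G\Lambda^{1/2}\|_F^2$.

### A.2. Three resolvent estimates

For diagonal $B$ define

$$X(B)=(1+m)\langle BWG\rangle-y\langle BG\rangle=(1+m)\big\langle B-B(A-\omega(z))G\big\rangle. \tag{16}$$

The two forms agree because $WG=I-(A-z)G$. Fix a smooth cutoff $\chi_0$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$.

**Lemma 3.** *Let $z\in\mathbb C$ be bounded, $\Theta\ge n\|\Lambda\|$ and $\chi=\chi_0(N/\Theta)$. If $B$ is deterministic and diagonal with $(I+A)|B|\lesssim\Lambda$, then $\|\chi X(B)\|_{L^2}\lesssim\Theta/n^2$.*

**Proof.** The norm $\|M\|_\Lambda=\|\Lambda^{-1/2}M\Lambda^{1/2}\|_F$ is submultiplicative. It satisfies $|\operatorname{Tr}M_1M_2|\le\|M_1\|_\Lambda\|M_2\|_\Lambda$ and $|\operatorname{Tr}M|\le\sqrt n\|M\|_\Lambda$. We have $BWG=B-B(A-z)G$ and $\|B\|_F^2\lesssim\|\Lambda\|\operatorname{Tr}\Lambda\lesssim\Theta$. So on the support of $\chi$,

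$$\|G\|_\Lambda+\|BG\|_\Lambda+\|BWG\|_\Lambda\lesssim\sqrt\Theta,\qquad \|GWBG\|_\Lambda\lesssim\Theta. \tag{17}$$

The last bound uses $\Lambda^{1/2}GWBG\Lambda^{1/2}=(\Lambda^{-1/2}BWG\Lambda^{1/2})'\Lambda^{1/2}G\Lambda^{1/2}$. All four bounds persist when any factors are conjugated.

For a complex vector field $V(Z)$ with Jacobian $\nabla V$, put

$$\partial_V=\sum_{i,a} V_{ia}\frac{\partial}{\partial Z_{ia}},\qquad \mathfrak dV=\sum_{i,a}\Big(Z_{ia}V_{ia}-\frac{\partial V_{ia}}{\partial Z_{ia}}\Big).$$

Gaussian integration by parts gives

$$\mathbb E[Q\,\mathfrak dV]=\mathbb E\,\partial_VQ,\qquad \mathbb E|\mathfrak dV|^2=\mathbb E\|V\|_F^2+\mathbb E\operatorname{Tr}(\nabla V\nabla\bar V). \tag{18}$$

Take $U=GBZ$. Then $\nabla U=L_1-L_2-L_3$, where

$$L_1\dot Z=GB\dot Z,\qquad L_2\dot Z=G\dot ZZ'GBZ/n,\qquad L_3\dot Z=GZ\dot Z'GBZ/n.$$

The maps $\dot Z\mapsto M_1\dot ZM_2$ and $\dot Z\mapsto M_1\dot Z'M_2$ have traces $\operatorname{Tr}M_1\operatorname{Tr}M_2$ and $\operatorname{Tr}M_1M_2'$. Therefore

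$$\mathfrak dU=n^2X(B)+\operatorname{Tr}(BWG\cdot G), \tag{19}$$

and

$$\begin{aligned}
\operatorname{Tr}L_1\bar L_1&=q\operatorname{Tr}(B\bar G\cdot\bar BG),&\operatorname{Tr}L_1\bar L_2&=\operatorname{Tr}(G\cdot B\bar G)\operatorname{Tr}(\bar BW\bar G),\\
\operatorname{Tr}L_2\bar L_2&=\operatorname{Tr}(G\bar G)\operatorname{Tr}(\bar BWG\cdot BW\bar G),&\operatorname{Tr}L_1\bar L_3&=\operatorname{Tr}(\bar G\cdot\bar BW\bar G\cdot BG),\\
\operatorname{Tr}L_3\bar L_3&=|\operatorname{Tr}(G\cdot BW\bar G)|^2,&\operatorname{Tr}L_2\bar L_3&=\operatorname{Tr}(\bar G\cdot\bar BWG\cdot BW\bar G\cdot G).
\end{aligned}$$

By (17), each is $O(\Theta^2)$. The remaining three traces are conjugates of those on the right. Also $\|U\|_F^2\lesssim n\|W\|\|\Lambda\|N\lesssim\|W\|\Theta^2$, and $\mathbb E\|W\|\lesssim1$.

It remains to differentiate the cutoff. Along a field $MZ$ we have $\partial_{MZ}G=-G(MW+WM')G$, whose two terms are transposes of each other. Hence

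$$|\partial_{MZ}\chi|\lesssim\|MWG\|_\Lambda+\|MW\bar G\|_\Lambda.$$

For $M=GB$ this gives $|\partial_U\chi|\lesssim\Theta$. The field $\partial_U\bar U$ corresponds to

$$M=\bar G\bar BGB-\bar G(GBW+WBG)\bar G\bar B,$$

and (17) gives $|\partial_{\partial_U\bar U}\chi|\lesssim\Theta^2$. Thus

$$\operatorname{Tr}\big(\nabla(\chi U)\nabla(\chi\bar U)\big)=\chi^2\operatorname{Tr}(\nabla U\nabla\bar U)+2\chi\operatorname{Re}\partial_{\partial_U\bar U}\chi+|\partial_U\chi|^2=O(\Theta^2).$$

By (18), $\mathfrak d(\chi U)=\chi\,\mathfrak dU-\partial_U\chi$ has $L^2$ norm $O(\Theta)$. Now use (19) and (17). □

Suppose (15) holds on a bounded deterministic disc $2D'$, and let $\Xi$ be deterministic and diagonal. The function $\omega\mapsto X(\Xi R(\omega))$ is analytic. Cauchy's formula on the boundary of $2D'$ therefore extends Lemma 3 to its supremum over $D'$. Evaluating at $\omega(z)$ and using (16), we get

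$$\big\|\langle\Xi(G-R(\omega(z)))\rangle\,\mathbf 1\{N\le\Theta,\ \omega(z)\in D'\}\big\|_{L^2}\lesssim\|\Xi\|\,\Theta/n^2. \tag{20}$$

For $\Xi=I$ this bounds $P(z)$.

**Lemma 4.** *With probability tending to one, exactly $K$ eigenvalues of $H$ exceed $x_0$, and for all $z\in\Gamma$,*

$$\|\Lambda^{1/2}G\Lambda^{1/2}\|\lesssim1/\kappa,\qquad N\lesssim n/\sqrt\kappa,\qquad |m-m_0|\lesssim\varepsilon\sqrt\kappa.$$

**Lemma 5.** *For large $L$, the following holds with probability $1-O(L^{-1/6})-o(1)$. If $E_*+Ln^{-2/3}\le\operatorname{Re}z\le x_0$ and $|\operatorname{Im}z|\le n^{-2/3}$, then $z$ is not an eigenvalue, $N(z)\lesssim n^{4/3}$, $\omega(z)\in D$, and*

$$|\psi(\omega(z))-\sqrt{z-E_*}|\lesssim n^{-1/3}.$$

We first deduce Lemma 5 from Lemma 4 for the same $A$. We then prove Lemma 4, starting with $K=0$.

**Proof of Lemma 5.** Work on the event of Lemma 4. With $G_0=G(x_0)$, the identity $G=G_0+(z-x_0)G_0^2+(z-x_0)^2G_0GG_0$ gives

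$$N(z)\lesssim n/\delta+\|G(z)\|_F^2\qquad\text{for }|z-x_0|\lesssim\delta^2. \tag{21}$$

Put $z_k=E_*+n^{-2/3}(k^{6/5}+i)$ for $\lfloor L^{5/6}\rfloor\le k\le k_1$, where $k_1$ is the last index with $\operatorname{Re}z_k<x_0$. Put $\Theta_k=C_1n^{4/3}k^{-3/5}$ with $C_1$ large, and note that $n^{4/3}k^{-3/5}\gtrsim n/\delta$. Call $k$ *good* if

$$\omega(z_k)\in D,\qquad \operatorname{Re}\psi(\omega(z_k))\ge0,\qquad N(z_k)\le\Theta_k.$$

Since $z_{k_1}-x_0=o(\delta^2)$, Lemma 4 gives $N(z_{k_1})\lesssim n/\delta$ and $\omega(z_{k_1})=\omega_c+\eta\delta/4+O(\varepsilon\delta)$. So $k_1$ is good.

By (20), the probability that $k$ is good and $|P(z_k)|>n^{-2/3}$ is $O(C_1^2k^{-6/5})$. Discard these events, whose total probability is $O(L^{-1/6})$. The constants in the rest of the argument do not depend on $C_1$.

Let $k$ be good. Factoring the left side of (13) gives

$$|\psi(\omega(z_k))-\sqrt{z_k-E_*}|\lesssim n^{-1/3}k^{-3/5}.$$

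By the choice of $x_0$, this implies $|\omega(z_k)-\omega_c|\le\eta\delta/2$. It also implies $\operatorname{Im}m\lesssim\operatorname{Im}\omega\lesssim|\operatorname{Im}\psi(\omega)|\lesssim n^{-1/3}k^{-3/5}$ at $z_k$. Hence

$$\|G(z_k)\|_F^2=n\operatorname{Im}m(z_k)/\operatorname{Im}z_k\lesssim n^{4/3}k^{-3/5}.$$

Every eigenvalue is thus at distance $\gtrsim n^{-2/3}k^{3/10}$ from $z_k$. For large $L$, the same bound on $\|G\|_F^2$ therefore holds on the disc of radius $3n^{-2/3}k^{1/5}$ about $z_k$.

On this disc $m$, $\omega$ and $\sqrt{z-E_*}$ vary by $O(n^{-1/3}k^{-2/5})$. So $\omega(z)\in D$ and $\operatorname{Re}\psi(\omega(z))\ge0$ there. By (21), also $N\le\Theta_k$ if $C_1$ is large enough. The disc contains $z_{k-1}$, so $k-1$ is good. By induction the bounds hold on all these discs, which cover the stated region. □

**Proof of Lemma 4.** *Pure noise.* If $K=0$, then $\delta=1$, and the lemma follows from the Marchenko–Pastur law [14] and $\|W\|-b\to0$ [10]. So Lemma 5 holds for $K=0$. With probability tending to one it gives $\|W\|\le b+L_nn^{-2/3}$ and $|m-m_0|\lesssim n^{-1/3}$ on $[b+L_nn^{-2/3},x_0]$, where $L_n\to\infty$ arbitrarily slowly. We claim that

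$$\|G\|_F^2\lesssim n/\sqrt\kappa,\qquad m-m_0=o(\sqrt\kappa) \tag{22}$$

uniformly over bounded $z$ with $\operatorname{dist}(z,[0,b])\gtrsim\kappa\ge d_n$, whenever $n^{2/3}d_n\to\infty$.

Only the case $\kappa\to0$ needs proof. As $m'$ decreases to the right of the spectrum,

$$n^{-1}\|G(z)\|_F^2\lesssim m'(b+2\kappa)\le\frac{m(b+2\kappa)-m(b+\kappa)}\kappa\lesssim\kappa^{-1/2}.$$

The analytic functions $\zeta\mapsto\kappa^{-1/2}(m-m_0)(b+\kappa\zeta)$ thus have locally bounded derivatives off $(-\infty,0]$. They tend to zero on $(0,\infty)$, and Vitali's theorem gives (22).

*General $K$.* Let $Z_1$ consist of the first $K$ rows of $Z$, and $Z_2$ of the others. Put $W_2=Z_2Z_2'/n$, $m_2=n^{-1}\operatorname{Tr}(W_2-z)^{-1}$ and $J=(Z_2'Z_2/n-z)^{-1}$.

Apply the pure noise case to $Z_2$. Replacing $n$ by $n-K$ changes $z$ and $y$ by $O(K/n)=O(\varepsilon\kappa)$, and the derivatives of $m_0$ in these variables are $O(\kappa^{-1/2})$. So with probability tending to one, $\|W_2\|\le b+o(\delta^2)$, and within distance $c'\kappa$ of $\Gamma$,

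$$\|J\|\lesssim1/\kappa,\qquad \|J\|_F^2\lesssim n/\sqrt\kappa,\qquad |m_2-m_0|\lesssim\varepsilon\sqrt\kappa.$$

The same norm bounds hold for $(W_2-z)^{-1}$. Condition on such a $Z_2$, and let $A_1,\Lambda_1$ be the upper $K\times K$ blocks of $A,\Lambda$. The Schur complement of $W_2-z$ in $H-z$ is $\mathcal S=A_1-\omega_2-\Delta$, where

$$\Delta=\frac zn\big(Z_1JZ_1'-(\operatorname{Tr}J)I\big),\qquad \omega_2=z+zm_2+1-y-\frac Kn=\omega_0+O(\varepsilon\sqrt\kappa).$$

Chevet's inequality states that $\mathbb E\|M_1Z_1M_2\|\lesssim\|M_1\|_F\|M_2\|+\|M_1\|\|M_2\|_F$. By Gaussian concentration, the $L^t$ norm of either $\|M_1Z_1M_2\|$ or $\|M_1Z_1M_2\|_F$ exceeds its mean by $O(\sqrt t\|M_1\|\|M_2\|)$; see [17]. Take $t=\varepsilon n\delta^2\sqrt\kappa$, so that $\operatorname{Tr}\Lambda_1+t\|\Lambda_1\|\lesssim\varepsilon n\kappa$. Then, in $L^t$,

$$\|\Lambda_1^{1/2}Z_1M\|\lesssim\sqrt{\varepsilon n\kappa}\,\|M\|+\kappa^{-1/4}\|M\|_F,\qquad \|\Lambda_1^{1/2}Z_1M\|_F\lesssim\sqrt{\varepsilon n\kappa}\,\|M\|_F. \tag{23}$$

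To bound $\Delta$ we use decoupling [5]. By Jensen's inequality we may subtract an independent copy of $Z_1JZ_1'$ instead of its mean. Rotating the pair by $45^\circ$ turns the difference into $Z_1J\tilde Z_1'+\tilde Z_1JZ_1'$, with $\tilde Z_1$ independent. Apply (23) to $M=J$, and then to $M=J\tilde Z_1'\Lambda_1^{1/2}$. In $L^t$ this gives

$$\|\Lambda_1^{1/2}Z_1J\|\lesssim\sqrt{n/\kappa},\qquad \|\Lambda_1^{1/2}Z_1J\|_F\lesssim\sqrt\varepsilon\,n\kappa^{1/4},\qquad \|\Lambda_1^{1/2}\Delta\Lambda_1^{1/2}\|\lesssim\sqrt\varepsilon.$$

Cover $\Gamma$ by discs of radius $c'\kappa/2$, boundedly many for each dyadic value of $\kappa$. On each disc freeze $\Lambda$, which varies there by a bounded factor. Cauchy's formula extends the $L^t$ bounds to suprema over the disc. By Markov's inequality they then hold, with larger constants, outside probability $3e^{-t}$. These probabilities sum to $o(1)$, because $n\delta^3\to\infty$.

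By (15), the diagonal entries of $\Lambda_1(A_1-\omega_2)$ have modulus $\gtrsim1$, and at $x_0$ they are positive. For small $\varepsilon$ it follows that $\|\Lambda_1^{-1/2}\mathcal S^{-1}\Lambda_1^{-1/2}\|\lesssim1$, and that $\mathcal S(x_0)$ is positive definite. Since $W_2-x_0$ is negative definite, exactly $K$ eigenvalues exceed $x_0$. Finally,

$$G=\begin{pmatrix}0&0\\0&(W_2-z)^{-1}\end{pmatrix}+\Upsilon\mathcal S^{-1}\Upsilon',\qquad \Upsilon=\begin{pmatrix}I\\-Z_2JZ_1'/n\end{pmatrix}.$$

Our bounds give $\|\Lambda^{1/2}\Upsilon\Lambda_1^{1/2}\|^2\lesssim1/\kappa$ and $\|\Lambda^{1/2}\Upsilon\Lambda_1^{1/2}\|_F^2\lesssim\varepsilon n\sqrt\kappa$. The three estimates follow. □

### A.3. Proofs of the results of Section 2.4

**Proof of Lemma 1.** Work on the event of Lemma 4. On $\Gamma$ we have $\omega(z)=\omega_0+O(\varepsilon\sqrt\kappa)$ and $|\omega'(z)|\lesssim\kappa^{-1/2}$. By (14), $|g(\omega(z))|\lesssim\tau$, so $m_A(\omega(z))=m_0+O(\varepsilon\sqrt\kappa)$. Eq. (20) with $\Theta\asymp n/\sqrt\kappa$ yields

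$$\oint_\Gamma\frac{|P|}{\sqrt\kappa}\,|d\omega|=O_P\Big(\oint_\Gamma\frac{|dz|}{n\kappa^{3/2}}\Big)=O_P\Big(\frac1{n\delta}\Big).$$

Let $w\in\mathcal I=(0,\omega_c+\eta\delta/8]$. By (14), $|1+w\tilde m|\gtrsim\sqrt\kappa$ for every $\tilde m$ on the segment from $m$ to $m_A(\omega(z))$. Moreover, $1+w\tilde m$ is positive at the two real points of $\Gamma$ and is nonreal elsewhere. We may therefore use principal logarithms.

Since $1+wm=\prod_j(\ell_j(w)-z)/(\ell_j-z)$, the argument principle shows that $\Gamma$ encloses exactly $n-K$ of the $\ell_j(w)$, and that

$$\Omega_K(w)=-\frac1{2\pi i}\oint_\Gamma\log(1+wm)\,dz=-\frac1{2\pi i}\oint_\Gamma\log(1+wm)\,d\omega. \tag{24}$$

For the second equality use $dz=d\omega+d(y/(1+m))$. The extra term integrates to zero. It is an analytic differential in $m$ on the simply connected set $\mathbb C\setminus(-\infty,-1/\max(w,1)]$, which contains $m(\Gamma)$.

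The curve $\omega(\Gamma)$ meets the real axis only at $\omega(-1)<0$ and $\omega(x_0)\in(0,\rho_K)$, and it winds once around the points between them. The function $1+wm_A$ has only real zeros and poles. Inside the curve it has the pole $0$ and one zero $\Omega(w)\in(0,w]$, which solves $\Omega=w(1-g(\Omega))$. So replacing $m$ by $m_A(\omega)$ in the last integral of (24) gives $\Omega(w)$. Differentiating under the integral,

$$\sup_{\mathcal I}|\Omega_K^{(k)}-\Omega^{(k)}|=O_P\big(n^{-1}\delta^{-k-1}\big),\qquad k=0,1,2. \tag{25}$$

Next, $yr_K=-\frac1{2\pi i}\oint zm\,dz=\frac1{4\pi i}\oint z^2\,dm$. Substitute $z=\omega+y/(1+m)$ and integrate by parts. Since $\omega m_A(\omega)$ has no pole inside $\omega(\Gamma)$,

$$r_K=\Omega_K(1)-\frac1{2\pi iy}\oint_\Gamma\omega P\,d\omega=\Omega(1)+O_P\Big(\frac1{n\delta}\Big). \tag{26}$$

On $\mathcal I$ we have $g^{(k)}=O(\tau/\delta^k)$. Hence $\Omega'=1+O(\varepsilon)$, $\Omega''=O(\varepsilon)$ and $\Omega'''=O(1/\delta)$. With (25) and (26), this proves the bound on $\hat\sigma_K^2$.

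The function $\Psi(w)=\Omega(w)+yw/(w-1)$ equals $\Phi(\Omega(w))$. It has a critical point at $w_*=-1/m_A(\omega_*)=\omega_c+O(\varepsilon\delta)$, where $\Psi(w_*)=E_*$ and $w_*^4\Psi''(w_*)/2=\gamma^3$. Both $\Psi$ and $\Psi_K$ have second derivative $\gtrsim1$ on the part of $\mathcal I$ to the right of their poles. Near $w_*$ their difference obeys (25). Thus $\hat w-w_*=O_P(n^{-1}\delta^{-2})=o_P(\delta)$, and the claims on $\hat E_K$ and $\hat\gamma_K$ follow. □

**Proof of Theorem 1.** For $k\le K$ we have $r_k\le r_K+K\ell_k/q$. By (26), $r_K\le1+o_P(n^{-2/3})$. On the event of Lemma 4 we have $\ell_k>x_0$, and (8) gives, uniformly in $k\le K$,

$$T_k^{\rm KN}\le b+C\varepsilon\delta^2\ell_k+O_P(n^{-2/3}).$$

Since $x_0-b\asymp\delta^2\gg n^{-2/3}$ and $\varepsilon$ is small, all these thresholds are below the corresponding $\ell_k$ with probability tending to one. Finally, $T_k\le T_k^{\rm KN}$ implies $\hat K\ge\hat K_{\rm KN}$. □

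**Proof of Lemma 2.** A Nevanlinna function is an analytic map $Y$ of the upper half-plane into its closure, extended by $Y(\bar\zeta)=\overline{Y(\zeta)}$. By its integral representation, its values and derivatives on a compact nonreal set are bounded by a constant times $|Y(\zeta)|$, for any fixed nonreal $\zeta$. It is *particle-generated* if its representing measure is a locally finite sum of unit point masses. This property passes to locally uniform limits, and the measures then converge vaguely [3, Lemma 2.1].

For fixed nonreal $\zeta$, let $\mathcal L$ act by

$$\mathcal L\,Y(\zeta_1)=\partial_{\zeta_1}\frac{Y(\zeta)-Y(\zeta_1)}{\zeta-\zeta_1},$$

and on smooth functions of such values by the chain rule. We use the case $\beta=1$ of [3, Theorem 1.11]:

> Let $Y$ be a random particle-generated Nevanlinna function whose values have moments of all orders. Suppose that
> $$\mathbb E\big[(Y(\zeta)^2-\zeta+Y'(\zeta))Q+2\mathcal LQ\big]=0 \tag{27}$$
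> for every nonreal $\zeta$ and every finite, possibly empty, product $Q=\prod_jY(\zeta_j)$ with nonreal $\zeta_j$. Then the poles of $Y$ form the $\mathrm{Airy}_1$ point process.

The largest point of this process has law $F_1$.

*Tightness.* Put $z=E_*+\gamma n^{-2/3}\zeta$ and $Y_n(\zeta)=\gamma n^{1/3}(m(z)-m_A(\omega_*))$. This function is particle-generated, with poles $n^{2/3}(\ell_j-E_*)/\gamma$. On the event of Lemma 5, $|Y_n((L+i)/\gamma)|\lesssim\sqrt L$. So $Y_n$ is tight for locally uniform convergence. Let $Y$ be a subsequential limit. By (21) and $\|G\|_F^2=n\operatorname{Im}m/\operatorname{Im}z$, we have $N=O_P(n^{4/3})$ locally uniformly in $\zeta$.

*Two expansions.* Put $R=R(\omega_*)$, $a_k=\langle R^k\rangle$ and $h=E_*-\omega_*$. Then $\|R\|\lesssim1/\delta$ and $\langle|R|^3\rangle\lesssim1+\tau/\delta^2\lesssim1$. Differentiating (4) gives

$$a_2=\frac y{h^2},\qquad 1+m_A(\omega_*)=a_2h,\qquad a_2^2\gamma^3=\tfrac12\Phi''(\omega_*)=\frac1h-\frac{a_3}{a_2}.$$

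Let $c_*=a_2^2h\gamma\asymp1$. From the definition of $\omega=\omega(z)$,

$$\omega-\omega_*=n^{-1/3}Y_n/(a_2\gamma)+O_P(n^{-2/3}).$$

By (16) and (20), $X(RR(\omega))=O_P(n^{-2/3}/\delta)$. Also

$$X(R)=X(R(\omega))-(\omega-\omega_*)X(RR(\omega)),\qquad X(R(\omega))=-(1+m)P.$$

Using (13) and $\Phi'''=O(1/\delta)$, we obtain

$$n^{2/3}X(R)=-c_*(Y_n^2-\zeta)+o_P(1). \tag{28}$$

Next let $f(z)=\langle RWG\rangle=(z-\omega)\langle RG\rangle+X(R)/(1+m)$. By (20), $\langle RG\rangle=a_2+a_3(\omega-\omega_*)+o_P(n^{-1/3})$. Therefore

$$n^{1/3}(f(z)-a_2h)=-c_*\gamma Y_n(\zeta)+o_P(1). \tag{29}$$

By (17), the $\zeta$-derivative of the left side is $O_P(1)$ locally uniformly. So (29) holds locally uniformly and may be differentiated.

*The loop equation.* Let $Q$ be a smooth function of finitely many values of $Y_n$ that vanishes when $|Y_n(\zeta)|$ is large. Take $U=GRZ$ and $\chi=\chi_0(N/\Theta)$ with $\Theta=C_2n^{4/3}$. By (21) we can choose $C_2$ so that $N<\Theta$ on the support of $Q$ whenever the event of Lemma 4 occurs. Eqs. (18) and (19) give

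$$\mathbb E\big[\chi Q\,(n^{2/3}X(R)+n^{-1/3}f'(z))\big]=n^{-4/3}\,\mathbb E\big[\chi\,\partial_UQ+Q\,\partial_U\chi\big].$$

At $z_1=E_*+\gamma n^{-2/3}\zeta_1$,

$$\partial_Um(z_1)=-2\langle RWG\,G(z_1)^2\rangle=-2\,\partial_{z_1}\frac{f(z)-f(z_1)}{z-z_1}.$$

Hence (29) gives

$$n^{-1/3}f'(z)=-c_*Y_n'(\zeta)+o_P(1),\qquad n^{-4/3}\partial_UQ=2c_*\mathcal LQ+o_P(1).$$

The term containing $X(R)$ is bounded in $L^2$ by Lemma 3. The other terms are bounded, by (17), $|\partial_U\chi|\lesssim\Theta$, and $\|G(z_1)\Lambda^{1/2}\|_F\lesssim\|G\Lambda^{1/2}\|_F$. The term $Q\,\partial_U\chi$ vanishes with probability tending to one. Passing to the limit with (28) proves (27) for these $Q$.

*Moments.* Write $Y=Y(\zeta)$ and take $Q=\chi_1\bar Y^2(1+|Y|^2)^{k-1}$, where $\chi_1=\chi_0(|Y|^2/t)$ and $k\ge0$. Since $|Y'|+|\mathcal LY|+|\mathcal L\bar Y|\lesssim|Y|$, Eq. (27) gives, uniformly in $t\ge1$,

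$$\mathbb E\big[\chi_1(1+|Y|)^{2k+2}\big]\lesssim\mathbb E\big[\chi_1(1+|Y|)^{2k+1}\big]+\mathbb E(1+|Y|)^{2k}.$$

Absorb the first term on the right by Young's inequality and let $t\to\infty$. By induction on $k$, all moments are finite. Dominated convergence for $Q=\chi_1\prod_jY(\zeta_j)$ now gives (27) for all products.

The poles of $Y_n$ therefore converge vaguely in distribution to the $\mathrm{Airy}_1$ process. By Lemmas 4 and 5, with probability $1-O(L^{-1/6})-o(1)$, the top $K$ eigenvalues exceed $x_0$ and $\ell_{K+1}\le E_*+Ln^{-2/3}$. Since $n^{2/3}(x_0-E_*)\to\infty$, letting $L\to\infty$ proves the lemma. □

**Proof of Theorem 2.** We first locate the KN threshold. By (26),

$$r_{K+1}=r_K+O_P(1/n)=\Omega(1)+o_P(n^{-2/3}),$$

and

$$1\ge\Omega(1)\ge1-g(1)=1-\frac Kn-\frac1n\sum_j\frac1{\rho_j-1}.$$

Put $\theta=\omega_c/(\omega_c+\sqrt y)$, which is bounded away from one. Then

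$$\frac{\omega_c\delta_j}{\rho_j-1}=\frac{\omega_c\delta_j(1-\delta_j)}{\sqrt y+\delta_j}\le\min\Big\{1-\delta_j,\frac{\omega_c\delta_j}{\sqrt y}\Big\}\le\theta.$$

By (8), up to errors $o_P(n^{-2/3})$,

$$b-\theta\omega_c\tau-C\varepsilon\tau\le b\,\sigma^2_{\rm KN}(K+1)\le b+C\tau.$$

Compare this with (6), noting that $n^{-2/3}\tau/\delta^2=o(\tau)$. For small $\varepsilon$ there are $c_1,c_2>0$ such that

$$c_1\tau\le T^{\rm KN}_{K+1}-E_*-s(\alpha)\gamma n^{-2/3}+o_P(n^{-2/3})\le c_2\tau. \tag{30}$$

Lemma 1 and the lower bound in (30) give

$$T_{K+1}=E_*+s(\alpha)\gamma n^{-2/3}+o_P(n^{-2/3}).$$

By Theorem 1, $\Pr\{\hat K>K\}=\Pr\{\ell_{K+1}>T_{K+1}\}+o(1)$. By Lemma 2 this tends to $\alpha$. □

## Appendix B. Theoretical analysis of the KN algorithm

**Proof of Theorem 3.** By Theorem 1, $\Pr\{\hat K_{\rm KN}>K\}=\Pr\{\ell_{K+1}>T^{\rm KN}_{K+1}\}+o(1)$. Apply (30) and Lemma 2, absorbing $\gamma\asymp1$ into the constants. The convergence of distribution functions is uniform because $F_1$ is continuous. The equivalence follows because $F_1$ is strictly increasing. □

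**Proof of Theorem 4.** The data now correspond to $\tilde H=H+\rho\,\mathbf e\mathbf e'$, with $H$ as in (12) and $\rho=\rho_{K+1}$. Tildes mark quantities computed from $\tilde H$, and $r_K=q^{-1}\sum_{j>K}\ell_j$. By rotation invariance we may take $\mathbf e$ uniform on the unit sphere of the last $n-K$ coordinates, independently of $H$.

Let $x\le x_0$ be deterministic with $x-E_*\gg n^{-2/3}$. By Lemma 5, with probability tending to one, $\|G(x)\|_F\lesssim n^{2/3}$ and $\omega(x)-\omega_*\asymp\sqrt{x-E_*}$. Given $H$, the variance of $\mathbf e'G\mathbf e$ is $O(\|G\|_F^2/n^2)$. Its mean is estimated by (20), with $\Xi$ the projection onto those coordinates. Thus

$$\mathbf e'G(x)\mathbf e=-1/\omega(x)+O_P(n^{-1/3}).$$

With probability tending to one, exactly $K$ eigenvalues of $H$ exceed $x$. In that case $\tilde\ell_{K+1}>x$ if and only if $1/\rho+\mathbf e'G(x)\mathbf e<0$. So with probability tending to one,

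$$\tilde\ell_{K+1}-E_*\gtrsim\min(d,\delta)^2,\qquad\text{and}\qquad \tilde\ell_{K+1}-E_*\lesssim d^2\ \text{ if }d=o(\delta). \tag{31}$$

Interlacing gives $\ell_j\le\tilde\ell_j\le\ell_{j-1}$. Hence $\tilde r_{K+1}=r_K+O_P(1/n)$, and (30) holds for $\tilde T^{\rm KN}_{K+1}$. Put $x_1=(b+x_0)/2$. The proof of Theorem 1 shows that every $\tilde\ell_k\ge x_1$ with $k\le K+1$ passes both tests. This covers all $k\le K$.

It remains to treat the event $\tilde\ell_{K+1}<x_1$. There the intervals $[\ell_j,\tilde\ell_j]$ have disjoint interiors and lie at distance $\gtrsim\kappa$ from $z\in\Gamma$. Therefore

$$|\tilde m-m|\le\frac1n\sum_j\int_{\ell_j}^{\tilde\ell_j}\frac{dx}{|x-z|^2}\lesssim\frac1{n\kappa}=o(\sqrt\kappa).$$

The first integral in (24) now gives $\tilde\Omega_K^{(k)}-\Omega_K^{(k)}=O(n^{-1}\delta^{-k-1})$ for $k\le2$. Also $\tilde r_K-r_K$ and $y_K-y$ are $O(1/n)$. Hence the conclusion of Lemma 1 holds for $\tilde H$, and $\tilde T_{K+1}=E_*+O_P(n^{-2/3})$. By (31), the corrected algorithm accepts component $K+1$ with probability tending to one.

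If $d^2=o(\tau)$, then $d=o(\delta)$ and $\tau\gg n^{-2/3}$. By (30) and (31), the KN algorithm rejects that component with probability tending to one. □
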